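# MMC: Min–Max Landmark Compression Beyond the $1-1/e$ Barrier for ALT

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the Min–Max Compressor (MMC), which builds an ALT heuristic from pointwise minima and maxima of landmark distances. It stores $m$ labels per vertex, uses the ordinary ALT lookup, and is admissible throughout optimization. Le and Ngo (2026) showed that differentiable selection attains $1-1/e$ of the best $m$ labels' expected heuristic value, and that selection cannot do better unless P=NP. When query endpoints are i.i.d., MMC raises this factor from $0.632$ to $1-1/(2e)\approx0.816$, up to an arbitrarily small loss. The result holds on every graph and pool, against the same comparator and at the same memory. We prove that the new factor is optimal among all admissible label tables unless P=NP, even for uniform queries and farthest-point pools. In that setting, selection remains NP-hard to approximate beyond $1-1/e$. We also determine the optimal factors for independent endpoints with different marginals and for arbitrary query distributions.

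## 1 Introduction

A* finds shortest paths with the help of a lower bound on the remaining distance. ALT (Goldberg and Harrelson, 2005) reads this bound from a table of landmark distances. When memory allows only $m$ labels per vertex, the question is which labels to store.

Rayner et al. (2013) score a set of labels by its mean bound on a query distribution, and show that greedy attains $1-1/e$ of the optimum. Le and Ngo (2026) obtain the same limiting factor with a differentiable selector, AAC-CG. Their main theorem also accounts for finite steps, oracle error, and sampling. They prove two limits: linear combinations of labels that are admissible on every graph never beat the best subset, and no efficient selector beats $1-1/e$ unless P=NP. Their reduction leaves uniform queries and pools from farthest-point sampling (FPS) open.

**MMC.** Admissibility permits more than linear combinations. The minimum or maximum of several labels is again an admissible label and occupies one slot. MMC centers the labels, forms a dictionary of these merges, and runs continuous greedy on it. Our contributions are:

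**(C1) A compression theorem.** For i.i.d. endpoints and large $m$, merged labels retain almost half the value of any $m$ labels in an arbitrarily small constant fraction of their memory (Lemma 3 and Proposition 4).

**(C2) A larger approximation factor.** MMC attains the factors in the last column below, up to an arbitrarily small loss (Theorem 5 and Corollary 6). Its oracle and sampling terms have the same order as those of AAC-CG, and its trajectory is differentiable almost everywhere.

**(C3) Matching limits.** Every entry below is optimal (Theorems 7 and 8). The starred limit assumes $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The others assume P≠NP.

| Query endpoints | Graph | Selection or linear compression | Any admissible labels |
|---|---|---|---|
| i.i.d., including uniform | any | $1-1/e$ | $\mathbf{1-1/(2e)\approx0.816}$ |
| independent | undirected | $1-1/e$ | $\mathbf{1-2/(3e)\approx0.755}$ |
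| independent or arbitrary | directed | $1-1/e$ | $1-1/e$ |
| arbitrary | undirected | $1-1/e$ | $1-1/e$ (*) |

The uniform, hotspot, and power-law query models of Le and Ngo all belong to the first row.

## 2 Background and notation

### 2.1 Potentials and ALT

Let $G=(V,E,w)$ be a finite graph with positive weights and shortest-path distance $d$. We work in one component, strongly connected if $G$ is directed, and assume exact arithmetic. Logarithms are natural.

A *potential* is a function $y:V\to\mathbb R$ with $y(v)-y(u)\le d(u,v)$ for all $u,v$. For a table $Y$ of labels, the ALT lookup is

$$
h_Y(s,t)=\max\Big(0,\max_{y\in Y}B_y(s,t)\Big),\qquad
B_y(s,t)=\begin{cases}y(t)-y(s)&\text{(directed)},\\ |y(t)-y(s)|&\text{(undirected)}.\end{cases}
$$

The heuristic is *admissible* if $h_Y\le d$. This holds exactly when every label is a potential. Since $h_Y$ obeys the triangle inequality, it is then also consistent.

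A pool of $K_0$ landmarks supplies $K=2K_0$ *teacher labels* $f_1,\dots,f_K$, namely the potentials $d(l,\cdot)$ and $-d(\cdot,l)$. We write $h_{\mathrm{ALT}}$ for their joint heuristic. An *FPS pool* begins with a vertex farthest from an arbitrary start. It then repeatedly adds a vertex farthest from those chosen, in the metric $\max(d(u,v),d(v,u))$.

### 2.2 Objective and query classes

Fix a query distribution $Q$ and a budget $1\le m<K$. Put $F(Y)=\mathbb E_Q[h_Y]$, and let $\hat F_n$ be the mean over $n$ independent training queries. Let $\mathrm{OPT}$ be the largest value of $F$ on $m$ teacher labels. This is the strongest comparator of Le and Ngo, since it has no direction quotas. Let $D$ be the maximum of $h_{\mathrm{ALT}}$ on the support of $Q$. It is at most their range constant.

**Definition 1 (Query classes).** Let $\mu,\nu$ be the marginals of $Q$, and fix $\kappa\ge1$.

- Set $\gamma=1/2$ if $Q=\mu\otimes\mu$.
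- Otherwise, set $\gamma=1/3$ if $G$ is undirected and $\kappa^{-1}\mu\otimes\nu\le Q\le\kappa\,\mu\otimes\nu$.
- In all other cases, set $\gamma=0$.

The second class allows bounded dependence between the endpoints. Independence is the case $\kappa=1$.

## 3 Method: MMC

We describe the pipeline, prove that its dictionary contains a small table of high value, and derive the guarantee. Section 3.4 gives the matching limits.

### 3.1 Preprocessing pipeline

The method has an integer accuracy parameter $r\ge1$ and a confidence parameter $\delta\in(0,1)$. Put

$$
b=17r,\quad j_0=\lceil b^{12}\log(2b+1)\rceil,\quad J=6b(2b+1)^{j_0},\quad m_0=bJ,\quad P=\max(1,\lfloor m/m_0\rfloor).
$$

1. **Centering.** Draw an odd number $n_0\ge8\log(2/\delta)$ of additional queries. Subtract from each teacher label its median over their sources. This changes no ALT bound.
2. **Merging.** Split the teacher labels arbitrarily into $P$ blocks of size at most $\lceil K/P\rceil$. For each nonempty set $A$ of at most $b$ labels in one block, put $r$ copies of both $\min_{i\in A}f_i$ and $\max_{i\in A}f_i$ into a dictionary. Let $N$ be its size.
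3. **Selection.** Let $\tilde F(x)=\mathbb E_{S\sim\mathrm{Bernoulli}(x)}\hat F_n(S)$ and $\mathcal P=\{v\in[0,1]^N:\sum_iv_i=m\}$. Starting at $x_0=0$, take $T$ steps
$$
w_k=(\mathbf 1-x_k)\odot\nabla\tilde F(x_k),\qquad x_{k+1}=x_k+v_k/T,
$$
where an oracle returns $v_k\in\mathcal P$ with $\langle v_k,w_k\rangle\ge\max_{v\in\mathcal P}\langle v,w_k\rangle-\varepsilon$.
4. **Deployment.** Round $x_T$ to a table $Y$ of $m$ labels and store it.

Pipage rounding gives $\hat F_n(Y)\ge\tilde F(x_T)$ in polynomial time (Ageev and Sviridenko, 2004; Calinescu et al., 2011). Both $\tilde F$ and its gradient can be evaluated exactly. Indeed, a query with clamped bounds $\beta_1\ge\beta_2\ge\cdots$ contributes $\sum_j\beta_jx_j\prod_{i<j}(1-x_i)$, with coordinates in the same order (Iyer et al., 2014).

**Proposition 2 (Merging preserves admissibility).** Every table $S$ from the dictionary satisfies $h_S\le h_{\mathrm{ALT}}\le d$. The same bounds hold for every mixture $\mathbb E_{S\sim\mathrm{Bernoulli}(x)}h_S$.

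*Proof.* Let $y=\min_{i\in A}f_i$, and let $i$ attain the minimum at $s$. Then $y(t)-y(s)\le f_i(t)-f_i(s)$. For a maximum, use the index attaining it at $t$. On an undirected graph, also exchange $s$ and $t$. Maxima and averages preserve the bounds. ∎

### 3.2 Half the value in a small table

Consider queries between leaves of a star. A leaf landmark helps only when it is an endpoint. The minimum of $b$ such labels helps whenever exactly one endpoint is among the $b$ leaves. In general, merged labels can obscure each other. The next lemma shows that a detour through a random vertex pays for this loss.

**Lemma 3 (Two-hop compression).** Let $\pi$ be a distribution on $V$. Let $f_1,\dots,f_k$ be real functions on $V$, split into at most $P$ blocks, and put $\phi=\max_i|f_i|$. There is a set $Y_0$ of at most $8k/b+JP$ functions, each a minimum or maximum of at most $b$ functions from one block, such that

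$$
\max_i\big(f_i(t)-f_i(s)\big)\le h_{Y_0}(s,u)+h_{Y_0}(u,t)+\frac{\phi(s)+\phi(t)+\phi(u)}{b}\tag{1}
$$

with probability at least $1-8/b$ over independent $s,t,u\sim\pi$. Here $h$ has the directed form.

*Proof sketch.* Let $f_i$ be the best label for $(s,t)$. If neither endpoint alone makes this index likely, a random subsample does as well as $f_i$ on both hops. If $s$ makes it likely, a minimum containing $f_i$ preserves its low value at $s$. This minimum may also be low at $u$, which weakens the first hop. We merge only labels of a common statistical type, so that the subsample recovers this deficit on the second hop. Maxima handle the target in the same way. Appendix A.1 gives the proof. ∎

**Proposition 4 (Value of a small table).** Suppose $\gamma>0$ and $m\ge m_0$. With probability at least $1-\delta/2$ over centering, the dictionary contains a table $Y_0$ with

$$
|Y_0|\le m/r,\qquad F(Y_0)\ge(\gamma-6000\kappa^3/b)\,\mathrm{OPT}.
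$$

*Proof sketch.* Centering makes the mean of $\phi$ at most a constant times $\mathrm{OPT}$. We apply Lemma 3 to an optimal table, reweighting vertices by $\phi$ to control the exceptional triples. For i.i.d. endpoints, each hop has law $Q$. In the second query class, one hop is bounded by two queries. Appendix A.2 gives the proof. ∎

MMC never constructs $Y_0$. Its existence suffices for the analysis.

### 3.3 Finite-sample guarantee

Put $c_T=(1-1/T)^{m-1}$ if every oracle output is a vertex of $\mathcal P$, and $c_T=(1-1/T)^m$ otherwise, with $0^0=1$.

**Theorem 5 (MMC guarantee).** For every $\eta\in(0,1)$ and $\kappa\ge1$, there are constants $r$ and $C$ with the following properties.

(a) If $m\ge m_0$ and $T\ge2m$, then with probability at least $1-\delta$,

$$
F(Y)\ \ge\ \Big(1-(1-\gamma)e^{-c_T}-\eta\Big)\mathrm{OPT}-\varepsilon-2D\sqrt{\frac{Cm\log(2eK_0/m)+\log(4/\delta)}{2n}}.
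$$

(b) For every $Q$, $m$, and $T$, the same bound holds with factor $1-e^{-c_T}$.

(c) Let $h_2$ be binary entropy and $\tau>0$. The oracle that maximizes $\langle v,w_k\rangle+\tau\sum_ih_2(v_i)$ over $\mathcal P$ has $\varepsilon\le C\tau m\log(2eK_0/m)$. With this oracle, every iterate is locally Lipschitz in the teacher table, and hence differentiable almost everywhere.

*Proof sketch.* The oracle can choose all $r$ copies of $Y_0$. The objective therefore approaches $\gamma\,\mathrm{OPT}$ at $r$ times the usual rate. The remaining steps close a $1-1/e$ fraction of the residual gap. The total is $\gamma+(1-\gamma)(1-1/e)$. Appendix A.3 gives the proof. ∎

**Corollary 6 (All budgets).** Fix $\eta$ and $\kappa$. A polynomial-time algorithm attains factor $1-(1-\gamma)/e-2\eta$ at every budget, with the sampling term above and no oracle term. If $Q$ is given explicitly, the algorithm is deterministic and has no sampling term.

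*Proof.* For $m\ge m_0$, use the exact oracle and $T=\lceil2m/\eta\rceil$. Then $e^{-c_T}\le1/e+\eta$. The dictionary has polynomial size. For $m<m_0$, enumerate all $m$-subsets of teacher labels. Their number is polynomial, and the deviation bound of Appendix A.3 covers them. If $Q$ is explicit, optimize $F$ itself and center at medians under $\mu$. ∎

**Interpreting the guarantee.** Part (b) recovers the factor of Le and Ngo (2026, Theorem 10). Part (a) adds $\gamma e^{-c_T}-\eta$ to it. For i.i.d. endpoints, this halves the limiting gap to the optimum. The algorithm does not need to know $\gamma$. Taking every vertex as the pool gives the same factor against the best landmarks in the graph.

### 3.4 Hardness

We first show that the gain requires nonlinear labels. A *linear compressor* on an undirected graph outputs labels $\sum_i a_id(l_i,\cdot)$ with $\|a\|_1\le1$. This is the maximal admissible linear class (Le and Ngo, 2026, Theorem 4), and it includes selection.

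**Theorem 7 (Uniform queries and FPS pools).** Fix $\eta>0$. Unless P=NP, no polynomial-time linear compressor attains $(1-1/e+\eta)\mathrm{OPT}$. This holds on undirected graphs with an FPS pool and $Q$ uniform on $V\times V$.

Appendix A.5 gives the proof. The next result allows any admissible labels, including labels unrelated to the pool.

**Theorem 8 (Optimality among all admissible tables).** Fix $\eta>0$. Unless P=NP, no polynomial-time algorithm outputs $m$ potentials with $F\ge(\alpha+\eta)\mathrm{OPT}$ in any of the following settings, even for FPS pools:

(a) $\alpha=1-1/(2e)$, on undirected graphs with $Q$ uniform on $V\times V$;

(b) $\alpha=1-2/(3e)$, on undirected graphs with independent endpoints;

(c) $\alpha=1-1/e$, on directed graphs with independent endpoints.

For supplied pools, and unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, the conclusion also holds in one further setting:

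(d) $\alpha=1-1/e$, on undirected graphs with arbitrary $Q$.

*Proof sketch.* For (a), we give most vertex pairs distance $2$ and the rest distance $1$. The excess of a potential's bound over $1$ decomposes into complete bipartite sets of distance-$2$ pairs. We encode maximum coverage using parabolas over a finite field and erase a few incidences. Every large complete bipartite set must then follow one parabola. An arbitrary potential thus gains no more than one landmark does. The resulting gap is $2$ versus $1+(1-1/e)$. Other weights give (b) and (c). For (d), differentiation on a grid reduces arbitrary labels to linear ones. Appendices A.6 and A.7 give the proofs. ∎

## 4 Related work

**Landmark selection.** The objective is due to Rayner et al. (2013). Admissible differentiable selection and its finite-step and sampling analysis are due to Le and Ngo (2026), building on Calinescu et al. (2011). Our selection stage is theirs, applied to a larger ground set and with an unnormalized entropic oracle.

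**Factors above $1-1/e$.** When a fraction $c$ of the ground set may be selected, submodular maximization admits factor $1-(1-c)^{1/c}$ (Feldman et al., 2011; Filmus et al., 2024). The latter paper gives stronger bounds for coverage, including $0.7533$ at $c=1/2$. These gains vanish as $c\to0$, whereas ours does not depend on the pool size. Rubinstein and Zhao (2022) analyze greedy by switching between comparators of different sizes. Our two-phase recurrence is a case of that idea. The new ingredient is the existence of a suitable small comparator.

**Nonlinear labels.** Closure of potentials under minima and maxima is classical; see Goldberg and Harrelson (2005). Distances to vertex sets are the coordinates of the embeddings of Bourgain (1985) and Matoušek (1996). Those embeddings approximate the true distance. On expanders, even constant average distortion requires dimension polynomial in $|V|$ (Naor, 2017). Proposition 4 instead compares against a given table and has no dependence on $|V|$.

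**Proof tools.** Lemma 3 uses random sampling in the style of Clarkson and Shor (1989). It also uses the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Our reductions start from Feige (1998).

## 5 Discussion

### 5.1 Limitations

- *Constants.* The threshold $m_0$ is exponential in a polynomial of $\kappa/\eta$, and the degree of the running time depends on $\eta$ and $\kappa$. The sampling term is larger than AAC-CG's by a constant factor. We report no experiments and claim no gain at practical budgets.
- *Output class.* MMC may store labels that are not distances to a single vertex. Theorem 7 shows that this is necessary.
- *Objective.* The results concern expected heuristic value. They do not bound A* expansions.

### 5.2 Future directions

It remains open whether Proposition 4 holds with a polynomial threshold $m_0$, and whether Theorem 8(d) follows from P≠NP alone.

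## 6 Conclusion

For i.i.d. query endpoints, the best polynomial-time factor is $1-1/e$ for selection and $1-1/(2e)$ for admissible compression, unless P=NP. Minima and maxima of centered landmark distances approach the larger factor with the same memory and lookup rule.

## A Extended proofs

### A.1 Two-hop compression (Lemma 3)

All random vertices in this proof are independent draws from $\pi$. We identify indices with their functions.

*A random subsample.* Let $R$ contain each index independently with probability $1/b$. Define

$$
X(u,v)=\{i:f_i(v)-f_i(u)>h_R(u,v)\}.
$$

Order the indices by decreasing $f_i(v)-f_i(u)$. The $j$th index lies in $X(u,v)$ only if $R$ misses the first $j$. Hence, for all $u,v$,

$$
\mathbb E_R|X(u,v)|\le\sum_{j\ge1}(1-1/b)^j\le b.\tag{2}
$$

*Types.* Put $Z_v(i)=\lfloor bf_i(v)/\phi(v)\rfloor$, or $0$ if $\phi(v)=0$. This takes at most $2b+1$ values. Equality $Z_v(i)=Z_v(j)$ implies $|f_i(v)-f_j(v)|\le\phi(v)/b$.

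Let $I$ be uniform on $[k]$. For random vertices $v_1,v_2,\dots$, define

$$
H_j=\mathbb E\,H\big(Z_{v_{j+1}}(I)\mid \mathrm{block}(I),Z_{v_1}(I),\dots,Z_{v_j}(I)\big).
$$

The entropy is over $I$ and the expectation is over the vertices. Since $0\le H_j\le\log(2b+1)$, some $j<j_0$ has $H_j-H_{j+1}\le b^{-12}$. By exchangeability, this difference is the expected mutual information of $Z_{v_{j+1}}(I)$ and $Z_{v_{j+2}}(I)$ under the conditioning in $H_j$.

Fix $v_1,\dots,v_j$ for which this expected information is at most $b^{-12}$. The *type* of $i$ is $(\mathrm{block}(i),Z_{v_1}(i),\dots,Z_{v_j}(i))$. There are at most $P(2b+1)^{j_0}$ types.

Let $I'$ be a fresh uniform index from the type of $I$. By Pinsker's and Jensen's inequalities, the laws of

$$
(Z_u(I'),Z_v(I))\quad\text{and}\quad(Z_u(I),Z_v(I))\tag{3}
$$

have total variation distance at most $b^{-6}$, on average over $u,v$.

*Pairs within a type.* Say that $(i,j)$ *fails* at $(u,v)$ if

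$$
f_i(v)-f_j(u)>h_R(u,v)+(\phi(u)+\phi(v))/b.
$$

Let $p_{ij}$ be the probability of failure over $R,u,v$. Failure is impossible if $(Z_u(j),Z_v(i))$ belongs to

$$
\{(Z_u(l),Z_v(l)):l\notin X(u,v)\}.
$$

For fixed $R,u,v$, the second pair in (3) misses this set with probability at most $|X(u,v)|/k$. Equations (2) and (3) therefore give

$$
\mathbb E\,p_{II'}\le b^{-6}+b/k,\qquad \sum_ip_{ii}\le b.\tag{4}
$$

*Groups.* Independently of $R$, split each type uniformly at random into groups of size $b$ and a remainder of size less than $b$. A group $A$ fails at $(u,v)$ if some pair in $A\times A$ does. Let $p(A)$ be its failure probability over $u,v$, with $R$ fixed.

Two distinct members of a type $\Theta$ share a group with probability at most $b/|\Theta|$. By (4),

$$
\mathbb E\sum_Ap(A)\le b+\sum_\Theta\frac{b}{|\Theta|}\sum_{i,j\in\Theta}p_{ij}
=b+bk\,\mathbb E\,p_{II'}\le2b^2+kb^{-5}.
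$$

Call $A$ *good* if $p(A)\le b^{-3}$. The other groups contain at most $2b^6+k/b$ indices in expectation.

Let $Y_0$ contain the labels in $R$, the minimum and maximum of every good group, and every label outside the good groups. Then

$$
\mathbb E|Y_0|\le\frac kb+\frac{2k}b+\Big(2b^6+\frac kb\Big)+bP(2b+1)^{j_0}\le\frac{4k}b+\frac{JP}2.\tag{5}
$$

*Exceptional triples.* Let $i(s,t)$ be the first index maximizing $f_i(t)-f_i(s)$. Call $i$ *source-heavy* for $s$ if $\Pr_t[i(s,t)=i]\ge b^{-2}$. Define *target-heavy* for $t$ using $\Pr_s$. Each vertex has at most $b^2$ heavy indices of each kind. We exclude four events:

1. $i(s,t)$ lies in $X(s,u)$ and is not source-heavy for $s$.
2. $i(s,t)$ lies in $X(u,t)$ and is not target-heavy for $t$.
3. A source-heavy index for $s$ lies in a good group that fails at $(u,t)$.
4. A target-heavy index for $t$ lies in a good group that fails at $(s,u)$.

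Given $R,s,u$, event 1 has probability at most $b^{-2}|X(s,u)|$. Its overall probability is at most $1/b$ by (2). Given $R$, the groups, and $s$, event 3 has probability at most $b^2b^{-3}=1/b$. Events 2 and 4 are symmetric. The union has probability at most $4/b$.

*The inequality.* Suppose none of these events occurs, and put $i=i(s,t)$.

If $f_i\in Y_0$, then (1) follows by splitting $f_i(t)-f_i(s)$ at $u$. The same split works if $i$ is heavy for neither endpoint, because then $i\notin X(s,u)\cup X(u,t)$.

Otherwise, $i$ lies in a good group $A$. If $i$ is source-heavy, take $y=\min_{j\in A}f_j$. Then

$$
f_i(t)-f_i(s)\le\big[y(u)-y(s)\big]+\Big[f_i(t)-\min_{j\in A}f_j(u)\Big].
$$

The first bracket is at most $h_{Y_0}(s,u)$. Since $A$ does not fail at $(u,t)$, the second is at most $h_R(u,t)+(\phi(u)+\phi(t))/b$.

If $i$ is target-heavy, take $y=\max_{j\in A}f_j$. Then

$$
f_i(t)-f_i(s)\le\Big[\max_{j\in A}f_j(u)-f_i(s)\Big]+\big[y(t)-y(u)\big],
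$$

and $A$ does not fail at $(s,u)$. This proves (1) in every case.

*Fixing the construction.* Divide $|Y_0|$ by the bound in (5), and divide the probability that (1) fails by $4/b$. The sum of the two ratios has expectation at most $2$. Some choice of $R$ and the groups makes both at most $2$. ∎

### A.2 Value of a small table (Proposition 4)

Let $O$ be an optimal set of teacher labels. On an undirected graph, add their negatives, which are also teacher labels. Then $|O|\le2m$, and the directed form of $h_O$ has mean $\mathrm{OPT}$.

*Centering.* Define the pseudometric $\sigma(u,v)=\max_{i\in O}|f_i(u)-f_i(v)|$, and put $\Lambda=2\kappa\,\mathrm{OPT}$. In both query classes, $\mathbb E_{\mu\otimes\nu}\sigma\le\Lambda$. For the first, use $\sigma(s,t)\le h_O(s,t)+h_O(t,s)$. For the second, use $\sigma=h_O$ and $\mu\otimes\nu\le\kappa Q$.

Choose a vertex $o$ with $\mathbb E_\mu\sigma(\cdot,o)\le\Lambda$. The triangle inequality gives $\mathbb E_\nu\sigma(\cdot,o)\le2\Lambda$. By Markov's inequality, a source lies within $4\Lambda$ of $o$ with probability at least $3/4$. By Hoeffding's inequality, a majority of the centering sources do so with probability at least $1-e^{-n_0/8}\ge1-\delta/2$.

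On this event, the median of every $f_i$, $i\in O$, is within $4\Lambda$ of $f_i(o)$. Exact medians under $\mu$ always have this property. After centering, $\phi=\max_{i\in O}|f_i|$ therefore satisfies $\phi\le\sigma(\cdot,o)+4\Lambda$. With $\rho=(\mu+\nu)/2$,

$$
\Phi:=\mathbb E_\rho\phi\le11\kappa\,\mathrm{OPT}.
$$

If $\Phi=0$, then $\mathrm{OPT}=0$ and there is nothing to prove.

*Reweighting.* Apply Lemma 3 to $O$ with $\pi=\frac12(1+\phi/\Phi)\rho$. It gives a dictionary table with

$$
|Y_0|\le16m/b+JP\le17m/b=m/r.
$$

As measures, $\mu,\nu\le4\pi$ and $\phi\mu,\phi\nu\le4\Phi\pi$.

Draw $s\sim\mu$, then draw $t,u$ independently from $Q(\cdot\mid s)$. The law of $(s,t,u)$ is at most $\kappa^2\mu\otimes\nu\otimes\nu$. Since $h_O(s,t)\le\phi(s)+\phi(t)$, triples violating (1) contribute at most

$$
\kappa^2\cdot2\cdot4^3\Phi\cdot8/b=1024\kappa^2\Phi/b
$$

to its mean. The last term of (1) has mean at most $4\Phi/b$. Thus

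$$
\mathrm{OPT}\le\mathbb E\,h_{Y_0}(s,u)+\mathbb E\,h_{Y_0}(u,t)+\frac{11308\kappa^3}{b}\mathrm{OPT}.
$$

The first expectation equals $F(Y_0)$. For i.i.d. endpoints, so does the second. On an undirected graph, $h_{Y_0}(u,t)\le h_{Y_0}(s,u)+h_{Y_0}(s,t)$, so the second is at most $2F(Y_0)$. In either class, their sum is at most $F(Y_0)/\gamma$. Rearranging and using $\gamma\le1/2$ proves the claim. ∎

### A.3 MMC guarantee (Theorem 5)

*Uniform deviation.* We have $m/(2m_0)\le P\le m$ and $m<N\le2rP\lceil K/P\rceil^b$. Hence

$$
\log(eN/m)\le\log(2er)+b\log(4m_0K/m)\le C\log(2eK_0/m),\tag{6}
$$

where $C$ depends only on $r$. There are at most $(eN/m)^m$ dictionary subsets of size at most $m$. Their heuristics lie in $[0,D]$ by Proposition 2.

The dictionary is independent of the training queries. Hoeffding's inequality and a union bound give, with probability at least $1-\delta/2$,

$$
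|\hat F_n(S)-F(S)|\le\varepsilon_n:=D\sqrt{\frac{Cm\log(2eK_0/m)+\log(4/\delta)}{2n}}
$$

for all these subsets. Assume this event holds.

*One step.* We use the coupling in Le and Ngo (2026, Proposition 8). Draw $S\sim\mathrm{Bernoulli}(x_k)$ and $W\sim\mathrm{Bernoulli}(v_k/T)$ independently. Then $w_{k,i}=\mathbb E[\hat F_n(S\cup\{i\})-\hat F_n(S)]\ge0$.

The inequality $1-a/T\ge(1-1/T)^a$ for $a\in[0,1]$ gives $\Pr[W=\{i\}]\ge c_Tv_{k,i}/T$. Put $\theta=c_T/T$. Monotonicity now gives

$$
\tilde F(x_{k+1})\ge\mathbb E\,\hat F_n(S\cup W)\ge\tilde F(x_k)+\theta\langle v_k,w_k\rangle.
$$

The function $\hat F_n$ is monotone and submodular, since it averages maxima of nonnegative bounds. Thus $\langle\mathbf 1_Z,w_k\rangle\ge\hat F_n(Z)-\tilde F(x_k)$ for every set $Z$.

Put $g_k=\tilde F(x_k)+\varepsilon+\varepsilon_n$. Comparing the oracle with an optimal set of teacher labels gives

$$
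g_{k+1}\ge(1-\theta)g_k+\theta\,\mathrm{OPT}.\tag{7}
$$

Also $g_0\ge0$, and rounding gives $F(Y)\ge g_T-\varepsilon-2\varepsilon_n$. Iterating (7) proves (b), and also (a) when $\gamma=0$.

*Two phases.* For $\gamma>0$, assume the event of Proposition 4 as well. The $r$ disjoint copies of $Y_0$ fit within the budget, and can be padded to a vertex of $\mathcal P$. Applying the submodular inequality to each copy gives

$$
g_{k+1}\ge(1-r\theta)g_k+r\theta F(Y_0).\tag{8}
$$

Since $T\ge2m\ge r$, we have $r\theta\le1$ and $c_T\ge1/2$. Use (8) for the first $T_1=\lceil T/\sqrt r\rceil$ steps. This yields

$$
g_{T_1}\ge(\gamma-\zeta)\mathrm{OPT},\qquad \zeta=6000\kappa^3/b+e^{-\sqrt r/2}.
$$

Use (7) for the remaining steps. Since $(1-\theta)^{T-T_1}\le\min(1,e^{-c_T}+2/\sqrt r)$,

$$
g_T\ge\big(1-(1-\gamma)e^{-c_T}-\zeta-2/\sqrt r\big)\mathrm{OPT}.
$$

Choosing $r$ with $\zeta+2/\sqrt r\le\eta$ proves (a).

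*The entropic oracle.* On $\mathcal P$, the entropy lies between $0$ and $Nh_2(m/N)\le m\log(eN/m)$. Equation (6) gives the stated error. Strong concavity makes the maximizer Lipschitz in $w_k$.

Medians, minima, and maxima are Lipschitz, so every $\hat F_n(S)$ is Lipschitz in the teacher table. The vector $w_k$ is polynomial in these values and $x_k$. Induction shows that every $x_k$ is locally Lipschitz. Rademacher's theorem completes (c). ∎

### A.4 The coverage gap

For sets $C_1,\dots,C_{K_1}\subseteq U$, write $\mathrm{cov}(S)=|\bigcup_{i\in S}C_i|/|U|$. We need the following form of Feige's theorem. We recall his construction to confirm the bounded frequency.

**Lemma 9 (Feige, 1998).** For every $\epsilon>0$, there is a constant $\Delta$ for which the following problem is NP-hard. Given $m_1<K_1$ and a set system in which each element lies in at most $\Delta$ sets, distinguish:

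- **Yes:** some $m_1$ sets cover $U$.
- **No:** $\mathrm{cov}(S)\le1-e^{-|S|/m_1}+\epsilon$ for every $S$.

*Proof.* A projection game is a biregular bipartite graph on $X\cup X'$ with a map $\pi_{xx'}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies the edge if this map sends the label of $x$ to that of $x'$. For every $\xi>0$ and suitable constant alphabets, it is NP-hard to distinguish satisfiable games from games in which at most a $\xi$ fraction of edges can be satisfied (Arora et al., 1998; Raz, 1998; Feige, 1998).

Take an integer $k\ge1+1/\epsilon$, and put $L_0=k\log(1/\epsilon)$ and $\xi=\epsilon/(kL_0)^2$. The elements are tuples $(x',x_1,\dots,x_k,z)$, where each $x_j$ is a neighbor of $x'$ and $z\in[k]^{\Sigma'}$. The set indexed by $(x,\sigma)$ contains the tuple if $x=x_j$ and $z(\pi_{xx'}(\sigma))=j$ for some $j$. Put $m_1=|X|$ and $\Delta=k|\Sigma|$. A satisfying labeling gives a cover.

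In the other case, view $S$ as a list of labels for each $x$. For a random tuple, let $L$ be the total length of its $k$ lists. Then $\mathbb EL=k\beta$, where $\beta=|S|/m_1$.

Let $p$ be the probability that two independent neighbors of a random $x'$ have lists of length at most $L_0$ with intersecting projections. Label each $x$ randomly from its list. Label each $x'$ by projecting an independently drawn list entry of a random neighbor. Use arbitrary labels for empty lists. This satisfies an expected fraction at least $p/L_0^2$ of the edges, so $k^2p\le\epsilon$.

If the $k$ projected lists are disjoint, the tuple is uncovered with probability at least $(1-1/k)^L$ over $z$. If $L>L_0$, this quantity is at most $\epsilon$. By Jensen's inequality, the uncovered fraction is at least

$$
\mathbb E(1-1/k)^L-2\epsilon\ge(1-1/k)^{k\beta}-2\epsilon\ge e^{-\beta}-3\epsilon.
$$

Rescale $\epsilon$. ∎

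Below, $\epsilon$ is a sufficiently small power of $1/2$. Each graph consists of *core* vertices and at least two landmarks. Since $F$ can be evaluated exactly, an algorithm with the forbidden factor would decide the problem in Lemma 9.

We also use one observation about FPS. Suppose all core–core distances are smaller than all core–landmark distances, and these are smaller than all distances between distinct landmarks. Then FPS, from any start, chooses every landmark before any core vertex.

### A.5 Uniform queries and FPS pools (Theorem 7)

Create $K_1/\epsilon$ copies of each element. Add dummy vertices until the copies form an $\epsilon$ fraction of the core. Make the core a clique with unit weights. Join landmark $l_i$ to the copies of elements of $C_i$ with weight $2$, and to all other core vertices with weight $3$.

These edges are shortest paths. Distinct landmarks have distance between $4$ and $6$, so they form an FPS pool. They make up at most an $\epsilon^2$ fraction of the vertices.

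A landmark set $S$ covers a fraction $p=\epsilon\,\mathrm{cov}(S)$ of the core. On core pairs, $h_S\le1$. It equals $1$ if exactly one endpoint is covered, and $0$ if neither is. Its mean on these pairs lies between $2p(1-p)$ and $2p$. Therefore

$$
F(S)=2\epsilon\,\mathrm{cov}(S)+O(\epsilon^2).
$$

At $m=m_1$, the two cases of Lemma 9 have optima in ratio at most $1-1/e+O(\epsilon)$. Finally, $F$ is convex in the coefficients of a linear compressor. Its maximum is attained at signed coordinate vectors, so no linear compressor exceeds $\mathrm{OPT}$ (Le and Ngo, 2026, Proposition 5). ∎

### A.6 Arbitrary admissible tables (Theorem 8(a)–(c))

*Curves.* Let $g=1/\epsilon$ in (a), and $g=2$ in (b) and (c). Let $\mathbb F$ be a field whose order $q$ is the least power of $16$ above $C'K_1^4$. Here $C'$ is a sufficiently large constant depending on $\epsilon$ and $\Delta$. Constants in bounds involving $q$ may depend on $\epsilon$ and $\Delta$ only.

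Split the points of $\mathbb F^2$ into $g$ equal *classes* according to their first coordinate. Assign a distinct $\lambda\in\mathbb F$ to each *kind* $(j,j',i)$, where $1\le j<j'\le g$ and $i\in[K_1]$. The *curves* of that kind are the graphs of the $q^2$ polynomials $\lambda x^2+c_1x+c_0$. Let $\Gamma$ be the set of all curves.

Distinct curves share at most two points. Two points in different classes lie on exactly one curve of each kind. Set the budget to $m=\binom g2m_1q^2$.

*Masks.* Let $\Omega$ be a multiset of maps $\omega:\Gamma\to\{0,1\}$ whose coordinates are $24\Delta$-wise independent, each zero with probability $\epsilon$. To construct it, take a binary field of size in $[|\Gamma|,2|\Gamma|)$. Evaluate each polynomial of degree less than $24\Delta$ at $|\Gamma|$ distinct points, and test membership in a fixed subset of density $\epsilon$. Then $|\Omega|$ is polynomial and at least $|\Gamma|$.

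*Core vertices.* A *cell* is a pair $(a,z)\in U\times\mathbb F^2$. A core vertex is a cell together with a mask. We call $z$ its point.

For a curve $\ell$ of kind $(j,j',i)$, a cell $(a,z)$ with $z\in\ell$ is:

- *low* if $z$ has class $j$ and $a\in C_i$;
- *high* if $z$ has class $j'$.

In either case, the cell is *incident* with $\ell$. The curve *links* each of its low cells to each of its high cells. At most $\Delta$ curves link any two cells.

Let $V_\ell^-$ and $V_\ell^+$ be the core vertices with $\omega(\ell)=1$ whose cells are low and high, respectively. Two vertices are *far* if, for some $\ell$, one lies in $V_\ell^-$ and the other in $V_\ell^+$. A *far rectangle* is a product $A\times B$ consisting of far pairs.

**Lemma 10 (Far rectangles follow one curve).** For every far rectangle, some curve links the cells of all its pairs, except for an $O(q^{-9/4})$ fraction of all core pairs.

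*Proof.* Put $k=q^{1/4}$ and $H=\Delta k$. Say that a cell *spans* $B$ if the points of $B$ lie on at most $H$ curves incident with that cell.

Suppose a cell $c$ does not span $B$. Choose $v_1,\dots,v_k\in B$ in turn, and let $\Gamma_j$ be the set of curves linking $c$ to the cell of $v_j$. Since $|\Gamma_j|\le\Delta$, we can choose the point of $v_j$ outside all curves in the earlier sets. Every curve in $\Gamma_j$ contains that point, so these sets are disjoint.

If $(c,\omega)\in A$, then $\omega$ vanishes identically on none of the $\Gamma_j$. For a random mask, let $Z$ count the sets on which it does vanish. This is a sum of $k$ indicators that are $24$-wise independent, and $\mathbb EZ\ge\epsilon^\Delta k$.

In the expansion of $\mathbb E(Z-\mathbb EZ)^{24}$, every nonzero term involves at most $12$ distinct indices. The moment is therefore $O(k^{12})$, and

$$
\Pr[Z=0]=O(k^{-12})=O(q^{-3}).
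$$

Let $A^*$ consist of the vertices of $A$ whose cells span $B$. Define $B^*$ symmetrically. We have shown that $A\setminus A^*$ and $B\setminus B^*$ have measure $O(q^{-3})$. We may assume that $A^*$ and $B^*$ are nonempty. Then each of $A,B$ has at most $Hq$ points.

If $A^*$ or $B^*$ has at most $2H^2$ points, their product has measure at most $2H^3q/q^4=O(q^{-9/4})$. Any curve then satisfies the lemma.

Otherwise, $B$ has more than $2H^2$ points on at most $H$ curves. Some curve $\ell$ contains more than $2H$ of them. Each cell of $A^*$ has at most $H$ incident curves that together cover these points. One of them meets $\ell$ in at least three points, and so equals $\ell$. Thus every cell of $A^*$ is incident with $\ell$.

Now $\ell$ contains more than $2H$ points of $A$. The same argument makes every cell of $B^*$ incident with $\ell$. Far vertices have different classes, so $\ell$ links the cells of every pair in $A^*\times B^*$. ∎

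*Covering by rectangles.* Draw $(s,t)$ uniformly among core pairs in different classes. A rectangle *covers* the pair if it contains $(s,t)$ or $(t,s)$.

In the Yes case, take all $m$ curves whose set index belongs to the cover. For every pair, one of these curves links its cells. Both masks retain that curve with probability at least $1-2\epsilon$. Hence the $m$ rectangles $V_\ell^-\times V_\ell^+$ cover the pair with at least this probability.

In the No case, take any $m$ far rectangles and their curves from Lemma 10. A fixed curve matches the two classes and contains both points with probability $1/(\binom g2q^2)$. Let $S$ collect the set indices of the chosen curves for which this happens. Then $\mathbb E|S|\le m_1$.

The element of the endpoint in the lower class is uniform and independent of $S$. By Lemma 9 and Jensen's inequality,

$$
\Pr[\text{the pair is covered}]\le\mathbb E\,\mathrm{cov}(S)+O(mq^{-9/4})\le1-1/e+2\epsilon.\tag{9}
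$$

The last step uses $mq^{-9/4}=O(m_1q^{-1/4})$ and the choice of $C'$.

*Weights.* The core is complete. Its weights, a function $f_\ell$ for each curve, and two constants $w_-<w_+$ are as follows.

| Case | Core weights | $f_\ell$ | $(w_-,w_+)$ |
|---|---|---|---|
| (a) | $2$ on far pairs; $1$ otherwise | $0$ on $V_\ell^-$; $2$ on $V_\ell^+$; $1$ elsewhere | $(1,2)$ |
| (b) | $3$ on far pairs; $1$ on other pairs across classes; $2$ within classes | $0$ on $V_\ell^-$, $2$ on the rest of class 1; $3$ on $V_\ell^+$, $1$ on the rest of class 2 | $(1,3)$ |
| (c) | arcs from class 1 to class 2: $1+\epsilon$ if far, $\epsilon$ otherwise; all other arcs: $1$ | $0$ on $V_\ell^-$, $1$ on the rest of class 1; $1$ on $V_\ell^+$, $0$ on the rest of class 2 | $(\epsilon,1+\epsilon)$ |

In each case, $f_\ell(v)-f_\ell(u)\le w(u,v)$ on the core. Add a landmark for each $\ell\in\Gamma$, joined to each core vertex $v$ in both directions with weight $4+f_\ell(v)$.

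A detour from $\ell$ within the core cannot shorten such an edge. A detour through another landmark costs at least $12$. Hence $d(\ell,v)=4+f_\ell(v)$.

Core distances are at most $3$, core–landmark distances lie in $[4,7]$, and landmark distances lie in $[8,14]$. The landmarks therefore form an FPS pool.

In (a), let $Q$ be uniform on $V\times V$. Pairs that involve a landmark or lie in one class have total probability $O(\epsilon)$. In (b) and (c), draw $s$ and $t$ independently and uniformly from classes 1 and 2.

*Completeness.* The label $d(\ell,\cdot)$ gives bound $w_+$ on $V_\ell^-\times V_\ell^+$. In the Yes case, $\mathrm{OPT}\ge w_+-O(\epsilon)$.

*Soundness.* Let $y$ be any potential. For $\theta\in\mathbb R$, consider the product

$$
\{y\le\theta\}\times\{y>\theta+w_-\}.
$$

In (a), restrict both factors to the core. In (c), restrict them to classes 1 and 2, respectively. In (b), use both orders of the two classes. Every resulting product is a far rectangle, because the other pairs in these ranges have weight $w_-$.

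The total length of the parameter intervals giving nonempty rectangles is at most $w_+-w_-$. In (a) and (c), this follows because the relevant differences of $y$ are at most $w_+$. In (b), the two lengths are

$$
(\max\nolimits_2y-\min\nolimits_1y-1)_+\quad\text{and}\quad(\max\nolimits_1y-\min\nolimits_2y-1)_+,
$$

where subscripts denote classes. Each is at most $2$. If both are positive, their sum is at most $2$ because $y$ varies by at most $2$ within a class.

Choose a random rectangle $R_y$ with density $1/(w_+-w_-)$ on these intervals, and make it empty with the remaining probability. For every query across classes,

$$
(B_y(s,t)-w_-)_+=(w_+-w_-)\Pr[R_y\text{ covers }(s,t)].
$$

For a table $Y$ of $m$ potentials, choose these rectangles independently. Then

$$
h_Y(s,t)\le w_-+(w_+-w_-)\Pr[\text{some }R_y\text{ covers }(s,t)].
$$

In the No case, (9) gives $F(Y)\le w_-+(w_+-w_-)(1-1/e)+O(\epsilon)$. The ratio between the two cases is at most

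$$
1-\frac{1-w_-/w_+}{e}+O(\epsilon),
$$

with an absolute implied constant. Substituting the three pairs $(w_-,w_+)$ proves (a)–(c). The construction is deterministic and has polynomial size. ∎

### A.7 Arbitrary queries on undirected graphs (Theorem 8(d))

*Construction.* Choose $\chi_1,\dots,\chi_{K_1}\in\{\pm1\}^k$ with $|\langle\chi_i,\chi_j\rangle|\le\epsilon k/\Delta$ for $i\ne j$. Hoeffding's inequality shows that greedy exhaustive search succeeds with $k=O(\log K_1)$. Define

$$
p_i(x)=\frac{\epsilon}{k}\langle\chi_i,x\rangle,\qquad \|x\|=\max_i|p_i(x)|,\qquad z_a=\frac1\epsilon\sum_{i:a\in C_i}\chi_i\quad(a\in U).
$$

Then $\|x\|\le\epsilon\|x\|_\infty$ and $|p_i(z_a)-\mathbf 1[a\in C_i]|\le\epsilon$.

Put $M=k\Delta/\epsilon^2$. The core is the complete graph on $\{-M,\dots,2M\}^k$ with weights $\|x-x'\|+\epsilon$. Join landmark $l_i$ to $x$ with weight $10M+p_i(x)$. As in Appendix A.6, these edges are shortest paths.

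A query is $(x,x+z_a)$, with $x$ uniform on $\{0,\dots,M-1\}^k$ and $a$ uniform on $U$. Set $m=m_1$. The graph has $K_1^{O(\log\log K_1)}$ vertices. In the Yes case, $\mathrm{OPT}\ge1-\epsilon$.

*Soundness.* Extend each potential $y\in Y$ by $\xi\mapsto\min_x(y(x)+\|\xi-x\|)$, where $x$ ranges over the core. Convolve with a smooth density supported in $[0,1]^k$, and call the result $\bar y$. It is smooth and $1$-Lipschitz for $\|\cdot\|$. Whenever $\lfloor\xi\rfloor$ is a core vertex, $|\bar y(\xi)-y(\lfloor\xi\rfloor)|\le3\epsilon$.

For $\xi$ uniform on $[0,M)^k$, it follows that

$$
F(Y)\le6\epsilon+\int_0^1\mathbb E_{\xi,a}\max_{y\in Y}|\langle\nabla\bar y(\xi+\theta z_a),z_a\rangle|\,d\theta.
$$

The maximum is at most $\|z_a\|\le2$. The laws of $\xi+\theta z_a$ and $\xi$ have total variation distance at most $k\|z_a\|_\infty/M\le\epsilon$. Therefore

$$
F(Y)\le8\epsilon+\sup_\xi\mathbb E_a\max_{y\in Y}|\langle\nabla\bar y(\xi),z_a\rangle|.
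$$

Each derivative is a linear functional bounded by $\|\cdot\|$, so it lies in the convex hull of the $\pm p_i$. The last expectation is convex in these $m$ functionals. Its maximum is attained when each equals some $\pm p_i$, and is at most $\max_{|S|\le m}\mathrm{cov}(S)+\epsilon$. In the No case, $F(Y)\le1-1/e+10\epsilon$. ∎
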